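\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\jb}{\langle}{\rangle}

\title[The critical size of generically placed sensors]
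{The critical size of generically placed sensors for a class of Gelfand-Shilov smoothing equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small the sensors may be from which a Gelfand-Shilov smoothing semigroup on $\RR^d$, $d\geq2$, is observable. The generators belong to a class of differential operators with polynomial coefficients and their fractional powers. After almost every small displacement of the sensors, the usual density condition can be replaced by a condition of conformal capacity type together with a weak lower bound on each volume. A converse for balls, valid under a Weyl-type lower bound, identifies the critical decay rate. For the harmonic oscillator, balls of radius $\exp(-\jb{j}^\alpha)$ centered near the points $j\in\ZZ^d$ give observability for almost every choice of centers if $\alpha<d/(d-1)$, and for no choice if $\alpha>d/(d-1)$. Spectral inequalities give the range $\alpha<1$.
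\end{abstract}
\maketitle

\section{Introduction and results}

A semigroup $(\cT(t))_{t\geq0}$ on $L^2(\RR^d)$ is \emph{observable} from $\omega\subset\RR^d$ in time $T$ if
\begin{equation}\label{eq:obs}
 \norm{\cT(T)g}^2\leq C_T\int_0^T\norm{\cT(t)g}_{L^2(\omega)}^2\dd t\quad\text{for all } g\in L^2(\RR^d),
\end{equation}
where $\norm{\cdot}$ is the norm of $L^2(\RR^d)$. This is equivalent to null-controllability of the adjoint equation. If the generator confines both position and frequency, then $\omega$ may thin out at infinity, and one would like to know how fast. With $\jb{x}=(1+\abs{x}^2)^{1/2}$, the customary hypothesis is
\begin{equation}\label{eq:density}
 \frac{\abs{\omega\cap B(x,R\jb{x}^\delta)}}{\abs{B(x,R\jb{x}^\delta)}}\geq\gamma^{\jb{x}^\alpha}\quad\text{for all }x\in\RR^d,
\end{equation}
for some $R\geq1$, $\gamma\in(0,1)$, and $\alpha,\delta\geq0$. It enters the Lebeau-Robbiano method \cite{LR,Miller} through a spectral inequality, see \cite{BJPS,MPS,DSV1,DSV2,Martin2,AS}.

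Martin \cite{Martin} showed that smoothing estimates can take the place of spectral information. Throughout, let $d\geq2$, $0<\mu<1$, and $\mu+\nu\geq1$, and put
\[
 \delta_*=\frac{1-\mu}{\nu}\in(0,1].
\]
We consider smooth functions that satisfy, with some $D_1>0$ and $D_2\geq1$,
\begin{equation}\label{eq:GS}
 \norm{\jb{x}^k\partial^\beta f}\leq D_1D_2^{k+\abs{\beta}}(k!)^\nu(\abs{\beta}!)^\mu,\quad k\in\NN_0,\ \beta\in\NN_0^d.
\end{equation}
A strongly continuous contraction semigroup is called \emph{smoothing} if there are $C_0,r_0\geq1$ such that $f=\cT(t)g$ satisfies \eqref{eq:GS} with $D_1=C_0t^{-r_0}\norm{g}$ and $D_2=C_0t^{-r_0}$ for $0<t\leq1$. If \eqref{eq:density} holds with $\alpha=0$ and $\delta<\delta_*$, then one has an uncertainty principle with error term,
\begin{equation}\label{eq:old}
 \norm{f}\leq\euler^{KN}\norm{f}_{L^2(\omega)}+\euler^{-N}D_1\quad\text{for }N\geq N_0D_2^\kappa,
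\end{equation}
and every smoothing semigroup is observable from $\omega$. This is due to Martin \cite{Martin} and, with a complex analytic proof, to Dicke and Seelmann \cite{DS}. The latter authors also considered decaying densities, but their estimate was too weak for observability, see \cite[Remark~2.6]{DS}. For quadratic operators with trivial singular space (and $\delta=0$) and for fractional Shubin operators, spectral inequalities give observability if
\begin{equation}\label{eq:known}
 \alpha<\delta_*-\delta,
\end{equation}
see \cite[Theorem~3.5]{DSV2} and \cite[Corollary~2.9]{AS}. It was left open in \cite{DSV2} whether such conditions are necessary.

We show that for generically placed sensors the critical exponent is
\begin{equation}\label{eq:critical}
 \alpha_*=\min\Bigl\{\frac{d}{d-1}(\delta_*-\delta),\ \frac1\nu\Bigr\}.
\end{equation}
This is strictly larger than the bound in \eqref{eq:known}. Since \eqref{eq:old} can fail for every placement once $\alpha>\delta_*-\delta$, see Remark~\ref{rem:fail}, a different kind of uncertainty principle is required.

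By a \emph{family of sensors} we mean measurable sets $\omega_j\subset j+[-\frac12,\frac12)^d$ of positive measure, indexed by a set $J\subset\ZZ^d$. Given displacements $h=(h_j)_{j\in J}$ with $\abs{h_j}\leq1$, we write
\[
 \omega^h=\bigcup_{j\in J}(\omega_j+h_j)\quad\text{and}\quad\ell_j=1+\log\frac1{\abs{\omega_j}}.
\]
We fix arbitrary $\eta\in(0,1]$ and $b\geq0$. The words \emph{almost every $h$} refer to independent $h_j$ that are uniformly distributed in $B(0,\eta\jb{j}^{-b})$. Our hypothesis on the sensors is that, for some $R\geq1$, $\gamma>0$, $0\leq\delta<\delta_*$, and $0\leq a<1/\nu$,
\begin{equation}\label{eq:capacity}
 \sum_{j\in J\cap B(x,R\jb{x}^\delta)}\ell_j^{1-d}\geq\gamma\quad(x\in\RR^d)
 \qquad\text{and}\qquad
 \ell_j\leq R\jb{j}^a\quad(j\in J).
\end{equation}
Up to constants, $\ell_j^{1-d}$ is the conformal capacity of a ball of volume $\abs{\omega_j}$ relative to a concentric ball of fixed larger radius. Thus the range of $\delta$ is that of \cite{Martin,DS}, but a large ball only has to contain a fixed amount of capacity instead of a fixed proportion of volume.

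We call a differential operator $P$ of order $q\geq1$ with polynomial coefficients \emph{admissible} if, after a suitable rotation of coordinates, the coefficient of $\partial_d^q$ is a non-zero constant.

\begin{theorem}\label{thm:UP}
Let $P$ be admissible, and let the sensors satisfy \eqref{eq:capacity}. Then there are $\sigma\in(0,1)$, $\kappa\geq1$ and, for almost every $h$, a number $N_0$ such that
\[
 \norm{f}\leq\euler^{N^\sigma}\max_{0\leq i\leq N^\sigma}\norm{P^if}_{L^2(\omega^h)}+\euler^{-N}D_1
\]
for all $f$ satisfying \eqref{eq:GS} and all $N\geq N_0D_2^\kappa$.
\end{theorem}

The iterates $P^if$ can be recovered from an observation over a time interval if $P$ is tied to the generator. We call a semigroup $\cT(t)=\euler^{-tA}$ \emph{admissible} if it is smoothing and there is an admissible $P$ for which one of the following holds:
\begin{enumerate}[(a)]
 \item $A$ agrees with $P$ on the Schwartz space, and every monomial $x^{\beta'}\partial^\beta$ in $P$ satisfies $\nu\abs{\beta'}+\mu\abs{\beta}\leq1$;
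 \item $A=H^\theta$ with $0<\theta\leq1$, where $H$ is self-adjoint, has a positive lower bound, and agrees with $P$ on the Schwartz space.
\end{enumerate}

\begin{theorem}\label{thm:obs}
Let the semigroup be admissible, and let the sensors satisfy \eqref{eq:capacity}. Then, for almost every $h$, the semigroup is observable from $\omega^h$ in every time $T>0$. One can take $C_T=C\exp(CT^{-C})$ in \eqref{eq:obs}, where $C$ may depend on $h$ but not on $T$.
\end{theorem}

The displacement cannot be omitted in this theorem if $d\geq3$, see Remark~\ref{rem:displace}. For a converse, the exponents $\mu$ and $\nu$ must not understate the smoothing. We therefore assume that, for some $c_0>0$ and all large $L$,
\begin{equation}\label{eq:Weyl}
 A\text{ has at least }c_0L^{d(\mu+\nu)}\text{ eigenvalues with real part at most }L,
\end{equation}
counted with algebraic multiplicity.

\begin{theorem}\label{thm:converse}
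Let the semigroup be admissible and satisfy \eqref{eq:Weyl}. Suppose that the sensors are balls and that, for some $a>1/\nu$,
\begin{equation}\label{eq:series}
 \sum_{j\in J\colon\ell_j\leq\jb{j}^a}\jb{j}^{d(\delta_*-1)}\,\ell_j^{1-d}<\infty.
\end{equation}
Then observability from $\omega^h$ fails for every $h$ and every $T>0$.
\end{theorem}

\begin{corollary}\label{cor:critical}
Let the semigroup be admissible, let $0\leq\delta<\delta_*$, and let $\alpha_*$ be given by \eqref{eq:critical}.
\begin{enumerate}[\upshape(i)]
 \item Let $\omega$ be any measurable set satisfying \eqref{eq:density} with $\alpha<\alpha_*$, and cut it into the pieces $\omega_j=\omega\cap(j+[-\frac12,\frac12)^d)$. Then, for almost every $h$, observability from $\omega^h$ holds in every time.
 \item If \eqref{eq:Weyl} holds and $\alpha>\alpha_*$, then there is a family of balls whose union satisfies \eqref{eq:density} such that observability from $\omega^h$ fails for every $h$ and every time.
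\end{enumerate}
\end{corollary}

Both parts apply to the two standard classes of examples. The first is $A=((-\Delta)^m+\abs{x}^{2k})^\theta$ with $k,m\in\NN$ and $\frac1{2m}<\theta\leq\frac1{2k}+\frac1{2m}$; for larger $\theta$ every set of positive measure gives observability \cite[Theorem~2.5]{Martin2}. Here (b) holds, and the semigroup is smoothing with $\nu=\frac1{2k\theta}$ and $\mu=\frac1{2m\theta}$ by \cite[Corollary~2.2]{Alphonse} and \cite[Lemma~5.2]{Martin}. The min-max principle, applied to disjoint bumps of width $L^{-\mu}$ in $B(0,L^\nu)$, gives \eqref{eq:Weyl}. Hence
\[
 \alpha_*=\min\Bigl\{\frac d{d-1}\Bigl(2k\theta-\frac km-\delta\Bigr),\ 2k\theta\Bigr\}.
\]

The second class consists of the accretive quadratic operators of order two with trivial singular space, such as the harmonic oscillator and the Kramers-Fokker-Planck operator with quadratic confinement. They are smoothing with $\mu=\nu=1/2$, see \cite{HPV} or \cite[Theorem~4.2]{DSV2}, and they satisfy (a). By \cite[Theorem~2.1]{OPP} they have a Gaussian eigenfunction $u_0$. The operator $u_0^{-1}Pu_0$ then preserves the polynomials of degree at most $L$ and has eigenvalues $O(L)$ on them, so \eqref{eq:Weyl} holds. For $\delta=0$ we obtain $\alpha_*=d/(d-1)$, to be compared with the range $\alpha<1$ in \cite{DSV1,DSV2}.

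We do not settle the case $\alpha=\alpha_*$, and we do not know whether Corollary~\ref{cor:critical}\,(i) remains true for $h=0$.

The proofs in \cite{Martin,DS} estimate $f$ on each ball of a covering by its values on the part of $\omega$ in that ball. Our sensors are too small for this and have to be used jointly. We first gather them in clusters on hyperplanes, where they determine the Cauchy data for $P$, and then move them back by analytic continuation of determinants. Specializing points to a hyperplane is a classical device in polynomial interpolation \cite{AH}, and Remez inequalities for determinants were used for random matrices in \cite{RV}. The one-variable estimate we need is Kovrijkine's \cite{Kov}, as in \cite{DS}. Theorem~\ref{thm:obs} follows from analyticity in time and a telescoping argument in the manner of \cite{Miller,AEWZ}. Theorem~\ref{thm:converse} rests on a dimension count; for finitely many points such a count appears in \cite[Proposition~3.2]{GLMO}. Observability from almost every position of a point sensor in an interval goes back to \cite{Dolecki}.

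\section{Proof of Theorem~\ref{thm:UP}}

In this section $L$ is a sufficiently large integer, and $C,c>0$ denote constants that do not depend on $L$, $f$, or $h$. Put $\eps=\frac19\min\{1-\mu-\delta\nu,\,1-a\nu\}>0$ and
\[
 \tau=L^{1-\mu-6\eps},\qquad n=\lceil L^{1-5\eps}\rceil,\qquad X=\tau\lceil L^\nu/\tau\rceil.
\]
Then $L^{\delta\nu+3\eps}\leq\tau\leq L^\nu\leq X\leq2L^\nu$. We divide $\Omega=[-X/2,X/2]^d$ into cubes $Q$ of side $\tau$. Let $V$ be the span of the functions $\euler^{\mathrm{i}\xi\cdot x}$ with $\xi\in(2\pi/X)\ZZ^d$ and $\abs{\xi}\leq L^\mu$, equipped with the norm $\norm{f}_V=X^{-d/2}\norm{f}_{L^2(\Omega)}$. We set
\[
 S=\lfloor\log_2\dim V\rfloor+1\leq C\log L.
\]

By the product rule, $\partial^\beta P^i=\sum c_{\beta'\beta''}x^{\beta'}\partial^{\beta''}$ with
\begin{equation}\label{eq:expand}
 \abs{\beta'}\leq Ci,\qquad\abs{\beta''}\leq\abs{\beta}+qi,\qquad\sum\abs{c_{\beta'\beta''}}\leq(2+i)^{C(i+\abs{\beta})}.
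\end{equation}
Since $L^\mu\tau\leq n$, every $f\in V$ therefore satisfies
\begin{equation}\label{eq:apriori}
 \abs{\partial^\beta P^if(z)}\leq L^{C(n+\abs{\beta})}\norm{f}_V\quad\text{for }i\leq n,\ z\in\CC^d,\ \dist(z,\Omega)\leq5\sqrt d\,\tau.
\end{equation}

Next we select sensors. Let $Q'$ be the cube concentric with $Q$ of half the side. It contains at least $cL^{3\eps d}$ disjoint balls of the form $B(x,R\jb{x}^\delta)$. By \eqref{eq:capacity}, the sum of $\ell_j^{1-d}$ over $J\cap Q'$ is at least $cL^{3\eps d}$, and $1\leq\ell_j\leq CL^{1-9\eps}$ there. Hence some dyadic range $\ell_Q/2<\ell_j\leq\ell_Q$, with $1\leq\ell_Q\leq CL^{1-9\eps}$, contains at least $c\,\ell_Q^{d-1}L^{3\eps d}/\log L$ of these indices. We define
\[
 J_Q=\{j\in J\cap Q'\colon\ell_j\leq\ell_Q\},\qquad M_Q=\lceil\ell_QL^{2\eps}\rceil,\qquad K_Q=\lceil L^{1-4\eps}/M_Q\rceil,
\]
and obtain
\begin{equation}\label{eq:MK}
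 \#J_Q\geq SM_Q^{d-1},\qquad L^{1-4\eps}\leq M_QK_Q\leq2L^{1-4\eps},\qquad K_Q\geq q.
\end{equation}

The argument has three steps. Lemma~\ref{lem:cluster} shows that $f\in V$ is controlled by the derivatives of order at most $dK_Q$ of the functions $P^if$ at $M_Q^{d-1}$ well chosen points in each $Q$. By Lemma~\ref{lem:transfer}, these points can be exchanged for $S$ times as many random ones. By Lemma~\ref{lem:local}, each sensor with index in $J_Q$ provides the required derivatives at one point. At the end we approximate a general $f$ by an element of $V$.

\subsection{Clustered points}

In this subsection we use rotated coordinates in which the coefficient of $\partial_d^q$ in $P$ is a non-zero constant. The rotation changes bounds on derivatives of order $k$ by a factor of at most $d^k$, which is immaterial below.

\begin{lemma}\label{lem:Cauchy}
For smooth $f$, $y\in\RR^d$, $m\in\NN$, and $\abs{\beta}\leq m$ we have
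\[
 \abs{\partial^\beta f(y)}\leq(2m\jb{y})^{Cm}\max\bigl\{\abs{\partial^{\beta'}P^if(y)}\colon i\leq m,\ \abs{\beta'}\leq m,\ \beta'_d<q\bigr\}.
\]
\end{lemma}

\begin{proof}
The operator $\partial_d^q$ is a constant multiple of $P$ plus a sum of terms $p(x)\partial^{\beta'}$ with polynomials $p$, $\abs{\beta'}\leq q$, and $\beta'_d<q$. If $\beta_d\geq q$, differentiating this identity expresses $\partial^\beta P^if(y)$ as a linear combination of values $\partial^{\beta'}P^{i'}f(y)$ with $i'\in\{i,i+1\}$, $\abs{\beta'}\leq\abs{\beta}$, and $\beta'_d<\beta_d$. Only boundedly many derivatives can fall on a polynomial $p$ without annihilating it, so the moduli of the coefficients add up to at most $(2m\jb{y})^C$. We repeat this step at most $m$ times.
\end{proof}

The tangential derivatives are obtained by Hermite interpolation. Let $\DD$ be the unit disc.

\begin{lemma}\label{lem:Hermite}
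Let $M,K\in\NN$ and $G=\{0,\frac1M,\dots,\frac{M-1}M\}^{d-1}$. Every entire function $g$ on $\CC^{d-1}$ satisfies
\[
 \sup_{\DD^{d-1}}\abs{g}\leq(16M)^{dMK}\max_{y\in G,\ \abs{\beta}\leq(d-1)K}\abs{\partial^\beta g(y)}+C2^{-MK}\sup_{(5\DD)^{d-1}}\abs{g}.
\]
\end{lemma}

\begin{proof}
In one variable let $w(z)=\prod_y(z-y)^K$ and $w_y(z)=w(z)/(z-y)^K$, where $y$ runs through the $M$ nodes. The interpolating polynomial is $Ig=\sum_yw_yp_y$, with $p_y$ the Taylor polynomial of degree $K-1$ of $g/w_y$ at $y$. By Cauchy's estimate on $\abs{z-y}=1/(2M)$, the first $K$ Taylor coefficients of $1/w_y$ are bounded by $(2M)^{MK}$. Thus, on $\DD$, the value of $Ig$ is a linear combination of the data $g^{(k)}(y)$, $k<K$, whose coefficients have moduli adding up to at most $MK^2(4M)^{MK}\leq(16M)^{MK}$. Hermite's formula
\[
 (g-Ig)(z)=\frac1{2\pi\mathrm{i}}\int_{\abs{\zeta}=5}\frac{w(z)}{w(\zeta)}\frac{g(\zeta)}{\zeta-z}\dd\zeta
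\]
gives $\abs{g-Ig}\leq\frac54\,2^{-MK}\sup_{5\DD}\abs{g}$ and $\abs{Ig}\leq2\sup_{5\DD}\abs{g}$ on $\DD$. With $I_k$ acting in the $k$th variable, the claim follows from $1-I_1\cdots I_{d-1}=\sum_kI_1\cdots I_{k-1}(1-I_k)$.
\end{proof}

\begin{lemma}\label{lem:cluster}
There are sets $G_Q\subset Q$ with $\#G_Q=M_Q^{d-1}$ such that all $f\in V$ satisfy
\[
 \norm{f}_V\leq\exp(CL^{1-4\eps}\log L)\,\max_Q\ \max_{y\in G_Q,\ i\leq n,\ \abs{\beta}\leq dK_Q}\abs{\partial^\beta P^if(y)}.
\]
\end{lemma}

\begin{proof}
Let $x_Q$ be the center of $Q$ and $G_Q=x_Q+G\times\{0\}$, where $G$ is the grid of Lemma~\ref{lem:Hermite} with $M=M_Q$. Denote the double maximum in the statement by $E$. We apply Lemma~\ref{lem:Hermite} with $K=K_Q$ to the functions $z'\mapsto\partial_d^lP^if(x_Q+(z',0))$ with $l<q$ and $i\leq n$. Together with \eqref{eq:apriori}, \eqref{eq:MK}, and Cauchy's estimates this yields
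\[
 \abs{\partial^{\beta}P^if(x_Q)}\leq\exp(CL^{1-4\eps}\log L)\,E+L^{Cn}2^{-L^{1-4\eps}}\norm{f}_V
\]
whenever $i\leq n$, $\abs{\beta}\leq n$, and $\beta_d<q$. By Lemma~\ref{lem:Cauchy}, a bound of the same form holds for all $\partial^\beta f(x_Q)$ with $\abs{\beta}\leq n$. It then also holds, on $Q$, for the Taylor polynomial of $f$ of degree $n$ at $x_Q$. Since $n\log L=o(L^{1-4\eps})$, the last term in this bound is at most $\frac14\norm{f}_V$. The Taylor remainder on $Q$ is at most
\[
 (\dim V)^{1/2}\frac{(\sqrt d\,L^{1-6\eps})^{n+1}}{(n+1)!}\norm{f}_V\leq\frac14\norm{f}_V.
\]
As $\norm{f}_V\leq\max_Q\sup_Q\abs{f}$, both errors can be absorbed.
\end{proof}

\subsection{Moving the points}

For $z=(z_1,\dots,z_m)\in(\CC^d)^m$ we write $\abs{z}_*=\max_k\abs{z_k}$. Fix $y\in(\RR^d)^m$ and $0<\rho\leq r$. By a \emph{box} we mean a product of $m$ balls in $\RR^d$ with radii at least $\rho$ that is contained in $\{\abs{x-y}_*\leq r\}$. The constants in the next two lemmas depend only on $d$. It is essential that the number $m$ of points enters only through its logarithm.

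\begin{lemma}\label{lem:scalar}
Let $F$ be entire on $(\CC^d)^m$ with $\abs{F(z)}\leq1$ for $\abs{z-y}_*\leq4r$ and $\abs{F(y)}\geq\euler^{-\Lambda}$, where $\Lambda\geq1$. Then, for every box $\cK$ and every $p\in(0,1)$,
\[
 \abs{F(x)}\geq\exp\Bigl(-C\Lambda\log\frac{2mr}{p\rho}\Bigr)
\]
for all $x\in\cK$ outside a set of measure at most $p\abs{\cK}$.
\end{lemma}

\begin{proof}
It suffices to prove such a lower bound for $\sup_E\abs{F}$ whenever $E\subset\cK$ and $\abs{E}\geq p\abs{\cK}$. Let $N=dm$, and let $\Gamma$ be the convex hull of $\cK$ and $y$. If $x_0$ is the center of $\cK$, then $\Gamma\subset\cK+[0,y-x_0]$. Cutting the segment into $\lceil Nr/\rho\rceil$ equal pieces, we cover $\Gamma$ by as many translates of $(1+1/N)\cK$. Hence $\abs{\Gamma}\leq6Nr\rho^{-1}\abs{\cK}$.

For a unit vector $\vartheta\in\RR^N$ let $l(\vartheta)$ be the length of the part of the ray $y+\RR_+\vartheta$ in $\Gamma$, and let $E_\vartheta=\{t\in[0,1]\colon y+tl(\vartheta)\vartheta\in E\}$. Polar coordinates give $\abs{E}\leq\int l(\vartheta)^N\abs{E_\vartheta}\dd\vartheta$ and $\int l(\vartheta)^N\dd\vartheta=N\abs{\Gamma}$. Therefore $\abs{E_\vartheta}\geq p\rho/(6N^2r)$ for some $\vartheta$.

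By \cite[Lemma~1]{Kov}, a function $\varphi$ that is holomorphic on $5\DD$ with $\abs{\varphi(0)}\geq1$ and $\sup_{4\DD}\abs{\varphi}\leq\euler^\Lambda$ satisfies $\sup_{[0,1]}\abs{\varphi}\leq(C/\abs{E'})^{C\Lambda}\sup_{E'}\abs{\varphi}$ for every $E'\subset[0,1]$ of positive measure. We apply this to $\varphi(t)=\euler^\Lambda F(y+tl(\vartheta)\vartheta)$ and $E'=E_\vartheta$.
\end{proof}

Applied to a determinant, this lemma controls only the geometric mean of the singular values, which says too little about the smallest one. However, it does control half of them, and the other half can be treated with a new sample.

\begin{lemma}\label{lem:transfer}
Let $\cO$ be an entire function on $(\CC^d)^m$ whose values are linear maps from $V$ to a finite-dimensional Hilbert space. Suppose that $\norm{\cO(z)}\leq1$ for $\abs{z-y}_*\leq4r$ and that $\norm{\cO(y)f}\geq\euler^{-\Lambda}\norm{f}_V$ for all $f\in V$, where $\Lambda\geq1$. Let $x^1,\dots,x^S$ be independent, each uniformly distributed in some box, and let $p\in(0,1)$. Then, with probability at least $1-Sp$,
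\[
 \norm{f}_V\leq\exp\Bigl(CS\Lambda\log\frac{2mr}{p\rho}\Bigr)\max_{1\leq s\leq S}\norm{\cO(x^s)f}\quad\text{for all }f\in V.
\]
\end{lemma}

\begin{proof}
Let $\Delta=C\Lambda\log\frac{2mr}{p\rho}$ with the constant of Lemma~\ref{lem:scalar}. Put $W_0=V$, and let $W_s\subset W_{s-1}$ be spanned by the singular vectors of $\cO(x^s)|_{W_{s-1}}$ with singular value less than $\euler^{-2\Delta}$. This subspace is a Borel function of $x^1,\dots,x^s$, and
\begin{equation}\label{eq:step}
 \dist(f,W_s)\leq\euler^{2\Delta}\norm{\cO(x^s)f}\quad\text{for }f\in W_{s-1}.
\end{equation}

Condition on $x^1,\dots,x^{s-1}$, and suppose that $W=W_{s-1}$ has dimension $D\geq1$. Choose a contraction $U$ with values in $W$ that is isometric on $\cO(y)W$, and set $F(z)=\det(U\cO(z)|_W)$. Then $\abs{F}\leq1$ for $\abs{z-y}_*\leq4r$ and $\abs{F(y)}\geq\euler^{-\Lambda D}$. By Lemma~\ref{lem:scalar}, with probability at least $1-p$ we have $\abs{F(x^s)}\geq\euler^{-\Delta D}$. The product of the $D$ singular values of $\cO(x^s)|_W$ is then at least $\euler^{-\Delta D}$. None of them exceeds $1$, so $\dim W_s\leq D/2$. Since $2^S>\dim V$, we conclude that $W_S=\{0\}$ with probability at least $1-Sp$.

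Now let $f\in V$, $E=\max_s\norm{\cO(x^s)f}$, and $d_s=\dist(f,W_s)$. Applying \eqref{eq:step} to the orthogonal projection of $f$ onto $W_{s-1}$ gives $d_s\leq d_{s-1}+\euler^{2\Delta}(E+d_{s-1})$. Thus $d_s+E\leq2\euler^{2\Delta}(d_{s-1}+E)$, and $d_0=0$. If $W_S=\{0\}$, it follows that $\norm{f}_V=d_S\leq(2\euler^{2\Delta})^SE$.
\end{proof}

\subsection{The local estimate}

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}: if $g$ is a polynomial of degree at most $k$ and $E$ is a subset of positive measure of a convex body $Z\subset\RR^d$, then $\sup_Z\abs{g}\leq(4d\abs{Z}/\abs{E})^k\sup_E\abs{g}$.

\begin{lemma}\label{lem:local}
For each $j\in J_Q$ there is a point $w_j\in j+[-\frac12,\frac12]^d$, independent of $h$, such that
\[
 \abs{\partial^\beta P^if(w_j+h_j)}\leq\exp(CL^{1-3\eps})\bigl(\norm{P^if}_{L^2(\omega_j+h_j)}+\euler^{-L}\norm{f}_V\bigr)
\]
for all $f\in V$, $i\leq n$, and $\abs{\beta}\leq dK_Q$.
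\end{lemma}

\begin{proof}
Let $\lambda=1/\lceil\exp(M_QL^\eps)\rceil$ and $k=\lceil L^{1-\eps}/M_Q\rceil$. Then
\begin{equation}\label{eq:klambda}
 \lambda^k\leq\euler^{-L},\qquad k\geq dK_Q,\qquad k\ell_Q+K_Q\log(2k^2/\lambda)\leq CL^{1-3\eps}.
\end{equation}
Divide the unit cube around $j$ into cubes of side $\lambda$. In one of them $\omega_j$ has relative measure at least $\euler^{-\ell_Q}$. Let $w_j$ be its center and $Z$ its translate by $h_j$.

Put $g=P^if$, and let $g_0$ be the Taylor polynomial of $g$ of degree $k$ at $w_j+h_j$. By \eqref{eq:apriori} and Cauchy's estimates on the unit polydisc, $\abs{g-g_0}\leq\lambda^kL^{Cn}\norm{f}_V$ on $Z$. By Chebyshev's inequality, $\abs{g}^2\leq2\euler^{\ell_Q}\lambda^{-d}\norm{g}^2_{L^2(\omega_j+h_j)}$ on a subset of $Z$ of relative measure at least $\frac12\euler^{-\ell_Q}$. Consequently,
\[
 \sup_Z\abs{g_0}\leq\euler^{Ck\ell_Q}\bigl(\lambda^{-d/2}\norm{g}_{L^2(\omega_j+h_j)}+\lambda^kL^{Cn}\norm{f}_V\bigr).
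\]
Markov's inequality gives $\abs{\partial^\beta g(w_j+h_j)}\leq(2k^2/\lambda)^{\abs{\beta}}\sup_Z\abs{g_0}$, and \eqref{eq:klambda} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UP}]
Let $y=(y_1,\dots,y_m)$ list the points of all the sets $G_Q$, and let $Q_k$ be the cube that $y_k$ belongs to. Then $m\leq L^C$. Define
\[
 \cO(z)f=\exp(-CL^{1-4\eps}\log L)\,\bigl(\partial^\beta P^if(z_k)\bigr)_{k\leq m,\ i\leq n,\ \abs{\beta}\leq dK_{Q_k}}.
\]
If $C$ is large, then \eqref{eq:apriori} and Lemma~\ref{lem:cluster} show that the hypotheses of Lemma~\ref{lem:transfer} hold with $r=\sqrt d\,\tau$ and some $\Lambda\leq CL^{1-4\eps}\log L$.

By \eqref{eq:MK} we can choose pairwise distinct indices $j(s,k)\in J_{Q_k}$ for $s\leq S$ and $k\leq m$. The vectors $x^s=(w_{j(s,k)}+h_{j(s,k)})_{k\leq m}$ are independent and uniformly distributed in boxes with $\rho=L^{-C}$. We apply Lemma~\ref{lem:transfer} with $p=L^{-2}$, then Lemma~\ref{lem:local}, and absorb the term containing $\euler^{-L}$. This gives, with probability at least $1-CL^{-2}\log L$,
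\begin{equation}\label{eq:onV}
 \norm{f}_{L^2(\Omega)}\leq\exp(CL^{1-3\eps})\max_{i\leq n}\norm{P^if}_{L^2(\omega^h\cap\Omega)}\quad\text{for all }f\in V.
\end{equation}
By the Borel-Cantelli lemma, for almost every $h$ this holds for all large $L$.

Now let $f$ satisfy \eqref{eq:GS} with $D_2^\kappa\leq L$, where $\kappa=2/(\eps\min\{\mu,\nu\})$. With $\hat f(\xi)=\int f(x)\euler^{-\mathrm{i}\xi\cdot x}\dd x$ and $\xi$ running through $(2\pi/X)\ZZ^d$, put
\[
 f_L(x)=X^{-d}\sum_{\abs{\xi}\leq L^\mu}\hat f(\xi)\euler^{\mathrm{i}\xi\cdot x}.
\]
Then $f_L\in V$, and Poisson's formula gives
\[
 f_L(x)-f(x)=\sum_{l\in\ZZ^d\setminus\{0\}}f(x+Xl)-X^{-d}\sum_{\abs{\xi}>L^\mu}\hat f(\xi)\euler^{\mathrm{i}\xi\cdot x}.
\]
Let $k=\lceil L^{1-\eps}\rceil$ and $\abs{\beta}\leq qn$. From \eqref{eq:GS}, Sobolev's inequality on unit balls, and $\norm{u}_{L^1}\leq C\norm{\jb{x}^du}$ we obtain
\begin{align*}
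 \jb{x}^{k+d+1}\abs{\partial^\beta f(x)}&\leq L^{Cn}(CD_2k^\nu)^kD_1,\\
 \jb{\xi}^{k+qn+d+1}\abs{\hat f(\xi)}&\leq L^{Cn}(CD_2k^\mu)^kD_1.
\end{align*}
By the choice of $\kappa$ we have $D_2k^\nu=o(L^\nu)$ and $D_2k^\mu=o(L^\mu)$. Hence $\abs{\partial^\beta(f_L-f)}\leq L^{Cn}\euler^{-2k}D_1$ on $\Omega$, and the same bound holds for $\norm{f}_{L^2(\RR^d\setminus\Omega)}$. In view of \eqref{eq:expand} and $n\log L=o(k)$, this gives
\[
 \norm{f}_{L^2(\RR^d\setminus\Omega)}+\max_{i\leq n}\norm{P^i(f_L-f)}_{L^2(\Omega)}\leq\euler^{-k}D_1.
\]
Inequality \eqref{eq:onV} for $f_L$ now implies
\[
 \norm{f}\leq\exp(CL^{1-3\eps})\Bigl(\max_{i\leq n}\norm{P^if}_{L^2(\omega^h)}+\euler^{-k}D_1\Bigr).
\]
Given $N\geq N_0D_2^\kappa$ with $N_0$ large, take the least integer $L$ with $L^{1-\eps}\geq2N$. Since $(1-\eps)^2>1-2\eps$, the theorem follows with $\sigma=1-\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:obs}}

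In case (b) the iterates of $P$ involve the whole future of the solution. The following crude estimate allows us to return to a bounded time interval.

\begin{lemma}\label{lem:crude}
Let $\abs{\omega}>0$. There is $C$ such that $\norm{f}\leq\exp(N^C)\norm{f}_{L^2(\omega)}$ whenever $N\geq2$ and $f$ satisfies \eqref{eq:GS} with $D_1\leq\euler^N\norm{f}$ and $D_2\leq N$.
\end{lemma}

\begin{proof}
Let $\norm{f}=1$. By \eqref{eq:decay} with $k=\lceil N\rceil+1$, there is $y\in\RR^d$ with $\abs{y}\leq N^C$ and $\abs{f(y)}\geq N^{-C}$. Fix a ball $\cK$ with $\abs{\omega\cap\cK}=2p\abs{\cK}>0$. It lies in $B(y,r)$ for some $r\leq N^C$, and $\abs{f(z)}\leq\exp(N^C)$ for $\abs{z-y}\leq4r$ by \eqref{eq:entire}. Lemma~\ref{lem:scalar} with $m=1$ shows that $\abs{f}\geq\exp(-N^C)$ on a subset of $\omega$ of measure at least $p\abs{\cK}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Fix $h$ as in Theorem~\ref{thm:UP}; constants may now depend on $h$. By contractivity we may assume that $T\leq1$. Let $v(t)=\mathbf 1_{\omega^h}\cT(t)g$ and $E=\norm{v}_{L^2(0,T)}$. Put $E'=E$ in case (a) and $E'=\norm{v}_{L^2(0,\infty)}$ in case (b).

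Let $0<t\leq T/4$, $m=\norm{\cT(t)g}$, and $f=\cT(2t)g$. Let $N\geq Ct^{-\kappa'}$ be an integer, with $C$ and $\kappa'\in\NN$ sufficiently large. By Lemma~\ref{lem:time} there is $\rho\in[1/N,t]$ with
\[
 \norm{v^{(k)}(t')}\leq\norm{A^kf}\leq\rho^{-k-1}k!\,m\quad\text{for }t'\geq2t,\ k\in\NN_0.
\]
On $I=[t',t'+\rho/2]$, the function $v$ thus differs from its Taylor polynomial of degree $N$ at $t'$ by at most $\rho^{-1}2^{-N}m$. Polynomials $\varphi$ of degree at most $N$ satisfy the Markov-Nikolskii inequality $\sup_I\norm{\varphi^{(k)}}\leq(2N^2/\abs{I})^k(N+1)\abs{I}^{-1/2}\norm{\varphi}_{L^2(I)}$. Therefore
\begin{equation}\label{eq:timederiv}
 \norm{v^{(k)}(t')}\leq N^{C(k+1)}\bigl(\norm{v}_{L^2(I)}+2^{-N}m\bigr)\quad\text{for }k\leq N.
\end{equation}
We claim that
\begin{equation}\label{eq:iterates}
 \norm{P^if}_{L^2(\omega^h)}\leq N^{C(i+1)}\bigl(E'+\euler^{-cN}m\bigr)\quad\text{for }i\leq N^\sigma.
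\end{equation}
In case (a) this is \eqref{eq:timederiv} with $t'=2t$. In case (b) let $k=\lfloor i/\theta\rfloor+2\leq N$ and $\vartheta=k-i/\theta\in(1,2]$. The spectral theorem gives
\[
 P^if=A^{i/\theta}f=\frac1{\Gamma(\vartheta)}\int_0^\infty u^{\vartheta-1}A^k\cT(u)f\dd u.
\]
For $u\leq N$ we use \eqref{eq:timederiv} with $t'=2t+u$, and for $u>N$ we use $\norm{A^k\cT(u)f}\leq\euler^{-cu}\rho^{-k-1}k!\,m$. This proves \eqref{eq:iterates}.

The function $f$ satisfies \eqref{eq:GS} with $D_1=C_0t^{-r_0}m$ and $D_2=C_0t^{-r_0}$. For fixed $\sigma'\in(\sigma,1)$, Theorem~\ref{thm:UP} and \eqref{eq:iterates} thus yield
\[
 \norm{\cT(2t)g}\leq\euler^{N^{\sigma'}}E'+\euler^{-cN}\norm{\cT(t)g}.
\]
We apply this with $t=2^{-k-2}T$ and $N=n_k=2^{\kappa'k}\lceil CT^{-\kappa'}\rceil$ for $k\in\NN_0$, where $C$ is so large that $cn_k\geq n_{k+1}^{\sigma'}+1$. The bounded sequence $m_k=\exp(-n_k^{\sigma'})\norm{\cT(2^{-k-1}T)g}$ then satisfies $m_k\leq E'+\euler^{-1}m_{k+1}$. Hence $m_0\leq2E'$, and so
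\begin{equation}\label{eq:telescope}
 \norm{\cT(T/2)g}\leq\exp(CT^{-\kappa'})\,E'.
\end{equation}
This proves the theorem in case (a).

In case (b) we have $E'\leq E+C\norm{\cT(T)g}$. If $\norm{\cT(T)g}\leq E$, there is nothing to prove. Otherwise \eqref{eq:telescope} gives $\norm{\cT(T/2)g}\leq\exp(CT^{-\kappa'})\norm{\cT(T)g}$. For every $t\in[3T/4,T]$, the function $\cT(t)g=\cT(t-T/2)\cT(T/2)g$ then satisfies the hypotheses of Lemma~\ref{lem:crude} with $N=CT^{-C}$. It follows that $\norm{\cT(T)g}\leq\exp(CT^{-C})\norm{v(t)}$, and we integrate the square of this inequality over $t$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:critical}}

Fix $T>0$; constants may now depend on $T$. We first find a large space of solutions that do not decay too fast and on which the evolution is nearly a polynomial in $P$.

\begin{lemma}\label{lem:space}
Let the semigroup be admissible and satisfy \eqref{eq:Weyl}. For a sequence $L\to\infty$ there are subspaces $W$ with $\dim W\geq cL^{d(\mu+\nu)}$ and, for all $n\in\NN$ and $t\in[0,T]$, polynomials $p_t$ of degree at most $n$ such that all $g\in W$ with $\norm{g}=1$ satisfy
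\[
 \norm{\cT(T+2)g}\geq\euler^{-(2T+4)L}\quad\text{and}\quad\norm{\cT(t+1)g-p_t(P)\cT(1)g}\leq C\euler^{-cn}.
\]
\end{lemma}

\begin{proof}
Consider case (a). By \eqref{eq:Weyl} there is an invariant subspace of finite dimension $D\geq c_0L^{d(\mu+\nu)}$ on which $\abs{\det\cT(T+2)}\geq\euler^{-(T+2)LD}$. At least half of the singular values of this contraction are at least $\euler^{-2(T+2)L}$, and we let $W$ be spanned by the corresponding singular vectors. By Lemma~\ref{lem:time}, $u(t)=\cT(t+1)g$ extends holomorphically to a fixed bounded convex neighborhood $U$ of $[0,T]$, with $\norm{u}\leq C$. Let $\psi\colon\DD\to U$ be conformal with $\psi(0)=0$. On the compact set $\psi^{-1}([0,T])$, the Taylor polynomial of $u\circ\psi$ of degree $n$ has error at most $C\euler^{-cn}$. Its coefficients are linear combinations of the vectors $u^{(i)}(0)=(-P)^i\cT(1)g$, $i\leq n$, with weights independent of $g$. This defines $p_t$.

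In case (b) let $W$ be the spectral subspace of $A$ for $(L/2,L]$. The spectrum of $A$ is discrete because $\cT(1)$ is compact. If we had $\dim W=o(L^{d(\mu+\nu)})$, then summing over dyadic $L$ would contradict \eqref{eq:Weyl}. On $W$ the spectrum of $H$ lies in $[2^{-1/\theta}\lambda,\lambda]$ with $\lambda=L^{1/\theta}$. The function $\exp(-tz^\theta)$ is bounded by $1$ for $\abs{z-\lambda}<\lambda$, so we can take for $p_t$ its Taylor polynomial at $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $h$ and $\Lambda\geq2T+5$. Let $L$ be a large member of the sequence in Lemma~\ref{lem:space}, and choose $n\leq CL$ such that the error there is at most $\euler^{-\Lambda L}$. For $g\in W$ with $\norm{g}=1$ put
\[
 f=\cT(2)g\quad\text{and}\quad u_t=p_t(P)f=\cT(1)p_t(P)\cT(1)g,\qquad t\in[0,T].
\]
Then $\norm{\cT(t)f-u_t}\leq\euler^{-\Lambda L}$, and $u_t$ satisfies \eqref{eq:GS} with $D_1=2C_0$ and $D_2=C_0$.

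For $y\in\RR^d$ and an integer $1\leq K\leq CL$ consider, in the rotated coordinates of Lemma~\ref{lem:Cauchy}, the conditions
\begin{equation}\label{eq:conditions}
 \partial^\beta P^if(y)=0\quad\text{for }i\leq n+K,\ \abs{\beta}\leq K,\ \beta_d<q.
\end{equation}
These are at most $CLK^{d-1}$ linear conditions on $g$. By Lemma~\ref{lem:Cauchy}, applied to $P^if$ for $i\leq n$, they imply that all derivatives of $u_t$ of order at most $K$ vanish at $y$. Then \eqref{eq:entire} and the Schwarz lemma give
\begin{equation}\label{eq:Schwarz}
 \abs{u_t(x)}\leq\euler^{C'L}\bigl(L^{\mu-1}\abs{x-y}\bigr)^K\quad\text{for }\abs{x-y}\leq L^{1-\mu},
\end{equation}
where $C'$ depends only on $C_0$, $\mu$, and $d$.

Fix $0<\eps<\nu-1/a$ and a large constant $C_1$. We distinguish four groups of sensors and arrange that the $L^2$-norm of $u_t$ over the union of each group is at most $L^C\euler^{-\Lambda L}$.
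\begin{enumerate}[(1)]
 \item For the sensors with $\abs{j}>C_1L^\nu$ this follows from \eqref{eq:decay}.
 \item For those with $\abs{j}\leq C_1L^\nu$ and $\ell_j>C_1L$ it follows from $\sup_{\RR^d}\abs{u_t}\leq C$ and $\abs{\omega_j}\leq\euler^{1-C_1L}$.
 \item The sensors with $\abs{j}\leq L^{\nu-\eps}$ can be covered by $CL^{d(\mu+\nu-1)}$ balls of radius $L^{1-\mu-\eps}$. At their centers we impose \eqref{eq:conditions} with $K=\lceil C_1L/\log L\rceil$. By \eqref{eq:Schwarz}, $\abs{u_t}\leq\euler^{(C'-\eps C_1)L}$ on these balls. The number of conditions is at most $CL^{d(\mu+\nu)}(\log L)^{1-d}$.
 \item At the center of each remaining ball $\omega_j+h_j$ we impose \eqref{eq:conditions} with $K=\lceil C_1L/\ell_j\rceil\leq2C_1L/\ell_j$. Its radius is at most $C\euler^{-\ell_j/d}$, so that $\abs{u_t}\leq\euler^{(C'-C_1/d)L}$ on it. These indices satisfy $\ell_j\leq C_1L\leq\jb{j}^a$ and $L^{\nu-\eps}<\abs{j}\leq C_1L^\nu$, so they belong to the tail of \eqref{eq:series}. As $\nu(1-\delta_*)=\mu+\nu-1$, the number of conditions is at most
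 \[
  CL^d\sum_j\ell_j^{1-d}\leq CL^{d(\mu+\nu)}\sum_j\jb{j}^{d(\delta_*-1)}\ell_j^{1-d}=o(L^{d(\mu+\nu)}).
 \]
\end{enumerate}
For large $L$ there are fewer than $\dim W$ conditions in total, so some $g\in W$ with $\norm{g}=1$ satisfies them all. For this $g$ we have $\norm{\cT(t)f}_{L^2(\omega^h)}\leq L^C\euler^{-\Lambda L}$ on $[0,T]$, whereas $\norm{\cT(T)f}\geq\euler^{-(2T+4)L}$. Letting $L\to\infty$ rules out \eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
(i) By \eqref{eq:density}, every ball $B(y,R\jb{y}^\delta+\sqrt d)$ contains an index $j$ with $\abs{\omega_j}\geq c\gamma^{\jb{y}^\alpha}$. Since $\delta<1$, the numbers $\jb{j}$ and $\jb{y}$ are comparable, so $\ell_j\leq C\jb{j}^\alpha$. Let $J$ be the set of indices satisfying this last bound, and let $\delta'=\delta+\alpha(d-1)/d<\delta_*$. For large $R'$, every ball $B(x,R'\jb{x}^{\delta'})$ contains at least $c\jb{x}^{d(\delta'-\delta)}=c\jb{x}^{\alpha(d-1)}$ disjoint balls of the first kind. Each contributes at least $c\jb{x}^{\alpha(1-d)}$ to the sum in \eqref{eq:capacity}. Thus \eqref{eq:capacity} holds with $\delta'$ in place of $\delta$ and with $a=\alpha<1/\nu$, and Theorem~\ref{thm:obs} applies.

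(ii) Let
\begin{equation}\label{eq:example}
 J=\bigcup_{k\geq0}\bigl\{j\in\lceil2^{k\delta}\rceil\ZZ^d\colon2^k\leq\jb{j}<2^{k+1}\bigr\},\qquad\omega_j=B\bigl(j,\euler^{-\jb{j}^\alpha}\bigr).
\end{equation}
For large $R$, every ball $B(x,R\jb{x}^\delta)$ contains some $\omega_j$, and $\jb{j}\leq C\jb{x}$. Hence \eqref{eq:density} holds with a small $\gamma$. Moreover, $\ell_j$ is comparable to $\jb{j}^\alpha$. If $\alpha>1/\nu$, the series \eqref{eq:series} has finitely many terms for $1/\nu<a<\alpha$. Otherwise $\alpha(d-1)>d(\delta_*-\delta)$, and the series is bounded by $C\sum_k2^{k(d(\delta_*-\delta)-\alpha(d-1))}<\infty$. In both cases Theorem~\ref{thm:converse} applies.
\end{proof}

\begin{remark}\label{rem:fail}
The iterates of $P$ are needed in Theorem~\ref{thm:UP}. Consider an admissible semigroup satisfying \eqref{eq:Weyl}, the sensors \eqref{eq:example} with $\alpha>\delta_*-\delta$, and any $h$. In the proof of Theorem~\ref{thm:converse}, take $\eps=\nu/2$ and replace \eqref{eq:conditions} by the at most $(K+1)^d$ conditions $\partial^\beta f(y)=0$, $\abs{\beta}\leq K$. Their total number is again $o(L^{d(\mu+\nu)})$, because $\sum_j\jb{j}^{d(\delta_*-1)}\ell_j^{-d}<\infty$. For arbitrarily large $\Lambda$ we obtain functions $f$ satisfying \eqref{eq:GS} with $D_1=D_2=C_0$ and with $\norm{f}\geq\euler^{-(2T+4)L}$ and $\norm{f}_{L^2(\omega^h)}\leq L^C\euler^{-\Lambda L}$. Taking $N=(2T+5)L$ shows that \eqref{eq:old} fails on $\omega^h$ for every constant $K$. For self-adjoint $A$ this also excludes a spectral inequality with constant $\exp(o(\lambda))$ at energy $\lambda$, since that would imply \eqref{eq:old} for these $f$.
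\end{remark}

\begin{remark}\label{rem:displace}
For $d\geq3$, Theorem~\ref{thm:obs} is false with $h=0$, even for the harmonic oscillator. Let $\omega'\subset\RR^2$ be the union of the discs \eqref{eq:example} with $\delta=9/10$ and $\alpha=1/3$. In the plane $\alpha_*=1/5$, so the planar oscillator is not observable from $\omega'$. Tensoring with the ground state shows that the oscillator on $\RR^d$ is not observable from $\omega=\omega'\times\RR^{d-2}$. On the other hand, cut $\omega$ along the unit cubes. Then $\ell_j\leq C\jb{j}^{1/3}$, and for large $R$ the sum in \eqref{eq:capacity} is at least $c\jb{x}^{9(d-2)/10-(d-1)/3}\geq c$. Hence observability from $\omega^h$ holds for almost every $h$, however small $\eta$ and however large $b$ may be.
\end{remark}

\appendix

\section{Analyticity in space and time}

We collect the standard consequences of the smoothing estimates that were used above.

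\begin{lemma}
If $f$ satisfies \eqref{eq:GS}, then
\begin{equation}\label{eq:decay}
 \norm{f}_{L^2(\{\abs{x}\geq\euler D_2k^\nu\})}\leq\euler^{-k}D_1\quad\text{for all }k\in\NN.
\end{equation}
Moreover, $f$ extends to an entire function with
\begin{equation}\label{eq:entire}
 \abs{f(z)}\leq CD_1D_2^d\exp\bigl(C(D_2\abs{\operatorname{Im}z})^{1/(1-\mu)}\bigr),
\end{equation}
where $C$ depends only on $d$ and $\mu$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:GS} with $\beta=0$ combined with $k!\leq k^k$. Sobolev's inequality gives $\sup\abs{\partial^\beta f}\leq CD_1D_2^d(CD_2)^{\abs{\beta}}(\abs{\beta}!)^\mu$. The Taylor series of $f$ at any real point therefore converges on $\CC^d$ and represents $f$. Expanding at $\operatorname{Re}z$, we obtain \eqref{eq:entire} from $\sum_{\abs{\beta}=k}1/\beta!=d^k/k!$ and
\[
 \sum_{k\geq0}\frac{y^k}{(k!)^{1-\mu}}=\sum_{k\geq0}2^{-k}\Bigl(\frac{(2y)^{k/(1-\mu)}}{k!}\Bigr)^{1-\mu}\leq2\exp\bigl((2y)^{1/(1-\mu)}\bigr),\quad y\geq0.\qedhere
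\]
\end{proof}

\begin{lemma}\label{lem:time}
For an admissible semigroup there are $C,r_1\geq1$ such that $\norm{A^k\cT(t)}\leq(Ct^{-r_1})^{k+1}k!$ for all $0<t\leq1$ and $k\in\NN_0$.
\end{lemma}

\begin{proof}
In case (b) this follows from the spectral theorem. In case (a) fix $k\geq1$, and assign to an operator $\sum c_{\beta'\beta}x^{\beta'}\partial^\beta$ the weight $\sum\abs{c_{\beta'\beta}}k^{\nu\abs{\beta'}+\mu\abs{\beta}}$. All monomials that arise in forming $P^k$ have $\abs{\beta'}+\abs{\beta}\leq Ck$. On such operators, left multiplication by $x_l$ multiplies the weight by $k^\nu$. Left multiplication by $\partial_l$ multiplies it by at most $k^\mu+Ck^{1-\nu}\leq Ck^\mu$. By the condition in (a), $P^k$ thus has weight at most $(Ck)^k$. The smoothing property gives
\[
 \norm{x^{\beta'}\partial^\beta\cT(t)}\leq(Ct^{-r_1})^{k+1}k^{\nu\abs{\beta'}+\mu\abs{\beta}}
\]
for these monomials, and the claim follows from $k^k\leq\euler^kk!$.
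\end{proof}

\end{document}
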